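# Landmarks Decide Whether Cross-Component Shifts of Periodic Curves Are Identifiable From a Common Grid

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Cross-component registration estimates population-wide time shifts between the components of multivariate functional data, at the parametric rate when curves are fully observed. We determine how far this extends to periodic curves recorded at $m$ equispaced times with Gaussian noise of level $\sigma$. The component shifts are assumed small. The latent curves lie in a small $C^\alpha$ neighborhood, $\alpha\ge2$ an integer, of a compact shift-invariant family of nonconstant shapes, and carry independent subject-specific shifts. The answer depends on whether the family has a *landmark*, a continuous rule that gives every shape a phase which moves with it. For uniform subject-specific shifts and all large $m$, the component shifts are identifiable if and only if a landmark exists. Without one, we construct two populations whose shifts differ by order $m^{-2\alpha}$ and whose data have exactly the same distribution. If the law of the subject-specific shifts has Fourier coefficients $O(|k|^{-\gamma})$, $0\le\gamma<\infty$, the minimax error from $n$ subjects has order $\sigma(nm)^{-1/2}+m^{-\alpha}n^{-1/2}+m^{-\alpha-\gamma}$, with an additional term $m^{-2\alpha}$ when there is no landmark. First and second moments, on which the existing criterion relies, fail to identify the shifts in both cases.

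KEY WORDS: Aliasing; Geometric phase; Identifiability; Minimax lower bound; Multivariate functional data; Shift registration.

## 1. Introduction

The components of multivariate functional data often share a shape but differ in timing, as with the growth velocities of different body parts. Carroll, Müller and Kneip (2021) modeled this by splitting each time shift into a subject-specific part and a component-specific part. Their cross-component registration (XCR) estimates the component parts by minimizing an $\mathcal L^2$ distance pooled over subjects. For fully observed curves and a criterion with quadratic curvature, they obtained the rate $n^{-1/2}$. An attractive feature of XCR is that the subjects never have to be registered to each other.

In longitudinal studies, curves are recorded on a common grid, and the shifts of interest may be fractions of the grid spacing. Detail between grid points is then aliased differently in each component, and more subjects need not remove the resulting error. We ask how much of the parametric rate survives. For periodic curves and uniform subject-specific shifts, it turns out that registration across subjects decides the matter: the component shifts are identifiable exactly when the possible shapes can be given phases in a continuous way.

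Several related problems have been studied. Shifts between a fixed number of noisy curves can be estimated at rate $m^{-1/2}$ (Härdle and Marron, 1990; Gamboa, Loubes and Maza, 2007), a scale at which aliasing of smooth curves is negligible. Lower bounds are available for subject-specific shifts (Bigot and Charlier, 2011) and for a common template (Bigot and Gendre, 2013). Carroll and Müller (2023) gave upper bounds for nonlinear component warps, based on a presmoothing error of order $m^{-1/3}$. The closest minimax result is that of Cai and Yuan (2011), who found the error $n^{-1/2}+m^{-\alpha}$ for the mean function on a common grid. Nembé (2026) studied how stationarity lowers the sampling threshold for covariance estimation under random designs.

In signal processing, aliasing is a familiar source of alignment error (Jaffey and Millman, 1979), and stationarity can make it detectable (Vixie, Sigeti and Wolinsky, 1999). We borrow the idea that a random offset averages out a periodic error from the theory of dither (Gray and Stockham, 1993). The topological criterion for a continuous phase goes back to Schwartzman (1957) and Conner and Raymond (1971); see Dym, Lawrence and Siegel (2024) for related obstructions in machine learning. Our main construction uses a discrete form of the geometric phase (Berry, 1984). To our knowledge, the equivalence of this topological property with statistical identifiability is new, as are the resulting minimax rates.

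Section 2 sets up the model and Section 3 describes two estimators. Section 4 gives families with and without landmarks. The theorems are stated in Section 5, their limitations are discussed in Section 6, and the proofs are in the Appendix.

## 2. A Shift-Warping Model on a Common Grid

Time is the circle $\mathbb T=\mathbb R/\mathbb Z$. Fix an integer $\alpha\ge2$, and let $C^\alpha$ be the space of real, $\alpha$ times continuously differentiable functions on $\mathbb T$, with $\|f\|=\max_{0\le r\le\alpha}\sup|f^{(r)}|$. Write

$$T_sf=f(\cdot-s),\qquad e(x)=\exp(2\pi\mathrm ix),\qquad c_l(f)=\int_0^1f(t)e(-lt)\,dt.$$

For subjects $i=1,\dots,n$, components $j=1,\dots,p$ with $p\ge2$, and $k=1,\dots,m$, we observe

$$Y_{ijk}=X_{ij}(k/m)+\sigma\varepsilon_{ijk},\qquad X_{ij}=T_{U_i+\theta_j}W_i. \tag{1}$$

The shapes $W_i$, the subject-specific shifts $U_i$ and the standard normal errors $\varepsilon_{ijk}$ form three independent i.i.d. families, and $\sigma\in[0,\bar\sigma]$ is known. The target is $\boldsymbol\theta=(\theta_1,\dots,\theta_p)$, with pairwise shifts $\tau_{jj'}=\theta_j-\theta_{j'}$. A *population* consists of $\boldsymbol\theta$ and the unknown laws of $W$ and $U$.

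This is model (3) of Carroll et al. (2021), with latent curve $Z_i=T_{U_i}W_i$. Since the components are exact shifts of each other, all error comes from the grid and the noise. Our lower bounds carry over to every larger model.

The possible shapes are described by a nonempty compact set $\mathcal M\subset C^\alpha$ that is invariant under all $T_s$ and contains no constant function. Curves need only resemble these shapes. They will lie in

$$\mathcal M_\rho=\{w\in C^\alpha:\ \|w-f\|\le\rho\text{ for some }f\in\mathcal M\}$$

for a small fixed tolerance $\rho>0$, which will also bound the pairwise shifts.

**Definition.** A *landmark* for $\mathcal M$ is a continuous map $\lambda:\mathcal M\to\{z\in\mathbb C:|z|=1\}$ such that, for some integer $q\ge1$ called its order,

$$\lambda(T_sf)=e(qs)\lambda(f)\qquad\text{for all }f\in\mathcal M,\ s\in\mathbb T.$$

A landmark thus marks on each curve a time, defined modulo $1/q$, that moves with the curve. The position of a unique maximum is the classical example (Kneip and Gasser, 1992).

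## 3. Estimation of Cross-Component Shifts

### 3.1 Pooled registration

Both estimators use the discrete Fourier coefficients

$$\hat c_{ijl}=\frac1m\sum_{k=1}^mY_{ijk}\,e(-lk/m),\qquad \hat{\mathbf c}_{ij}=(\hat c_{ijl})_{|l|\le K}.$$

The cutoff $K$ comes from Lemma 1 in the Appendix and depends only on $\mathcal M$. It need not grow, because truncation commutes with shifts. With $\tilde X_{ij}(t)=\sum_{|l|\le K}\hat c_{ijl}e(lt)$, the XCR estimate $\hat\tau_{jj'}$ is a minimizer over $|\tau|\le\rho$ of

$$L_n(\tau)=\frac1n\sum_{i=1}^n\int_0^1\{\tilde X_{ij}(t)-\tilde X_{ij'}(t-\tau)\}^2dt. \tag{2}$$

### 3.2 Landmark registration

Write $\mathbf c(f)=(c_l(f))_{|l|\le K}$ and $(s\cdot z)_l=e(-ls)z_l$, so that $\mathbf c(T_sf)=s\cdot\mathbf c(f)$. If $\mathcal M$ has a landmark of order $q$, Lemma 1 provides a polynomial $P$ with

$$P(s\cdot z)=e(qs)P(z),\qquad |P(\mathbf c(w))|\ge1/2\quad\text{for }w\in\mathcal M_\rho. \tag{3}$$

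We compare landmarks within each subject and then average:

$$\check\tau_{jj'}=\frac1{2\pi qn}\sum_{i=1}^n\operatorname{Arg}\Big\{P(\hat{\mathbf c}_{ij})\overline{P(\hat{\mathbf c}_{ij'})}\Big\}, \tag{4}$$

where $\operatorname{Arg}$ takes values in $(-\pi,\pi]$ and $\operatorname{Arg}0=0$.

### 3.3 Global shifts

Pairwise estimates are computed for $j<j'$ and extended antisymmetrically. The least squares step of Carroll et al. (2021) then gives $\hat\theta_j=p^{-1}\sum_{j'}\hat\tau_{jj'}$, and likewise $\check\theta_j$.

## 4. Shape Families With and Without Landmarks

*One peak per cycle.* Suppose that every $f\in\mathcal M$ is nondecreasing on some arc $(t_0-h,t_0+h)$ and nonincreasing on the complementary arc. Then

$$\int_0^1f'(t)\{\cos2\pi(t-t_0)-\cos2\pi h\}\,dt>0.$$

Since $\int f'=0$, this forces $c_{-1}(f)\ne0$. Hence $c_{-1}/|c_{-1}|$ is a landmark of order one.

*Two harmonics.* Consider the two-harmonic cosinor curves of fixed amplitude,

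$$\mathcal M^*=\big\{\operatorname{Re}\{z_1e(t)+z_2e(2t)\}:\ |z_1|^2+|z_2|^2=1\big\}.$$

This family is a three-dimensional sphere and so is simply connected. A landmark would map the contractible loop $s\mapsto T_sf$ to a loop with winding number $q\neq0$. Therefore $\mathcal M^*$ has no landmark, and neither does any family that contains it.

The two halves $\{|z_1|\ge|z_2|\}$ and $\{|z_2|\ge|z_1|\}$ of $\mathcal M^*$ do have landmarks, of orders one and two. Theorem 1 below therefore gives two identifiable models that lose identifiability when their shapes may occur in the same population.

The curves of period $1/2$ in $\mathcal M^*$ are not the cause. With $(z_1,z_2)$ as above, the curves $\operatorname{Re}\{z_1e(t)+z_2^2e(2t)+z_2^3e(3t)\}$ also form a shift-invariant three-dimensional sphere, and all of them have minimal period one.

## 5. Theoretical Results

For $\gamma\in[0,\infty]$ and a fixed $D\ge1$, let $\mathcal P_\gamma$ be the class of populations that satisfy the following assumptions.

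- **(M1)** $W\in\mathcal M_\rho$ almost surely.
- **(M2)** $|E\,e(kU)|\le D|k|^{-\gamma}$ for all integers $k\ne0$. For $\gamma=\infty$ this means that $U$ is uniform on $\mathbb T$, and we put $m^{-\infty}=0$.
- **(M3)** $\sum_j\theta_j=0$ and $\max_{j,j'}|\tau_{jj'}|\le\rho$.

Assumption (M2) measures how smoothly the subject-specific shifts are spread out. It is vacuous for $\gamma=0$. Throughout, $0<\rho\le\rho_0$, where $\rho_0$ depends only on $\mathcal M$ and is given by Lemma 1. The finite constants $C$ and $m_0$ depend only on $(\mathcal M,\alpha,p,\rho,\gamma,D,\bar\sigma)$.

These populations are regular in the sense of Carroll et al. (2021). The curves and their first two derivatives are bounded. By Lemma 1, the criterion for fully observed curves satisfies

$$E\int_0^1(X_1-T_\tau X_2)^2\ge32\kappa(\tau-\tau_{12})^2,\qquad|\tau|\le\rho,$$

for some $\kappa>0$, and it vanishes at $\tau_{12}$. It thus has a well-separated minimum with quadratic curvature.

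We call $\boldsymbol\theta$ *identifiable* in a class if populations in that class with the same law of $(Y_{1jk})_{j,k}$ have the same $\boldsymbol\theta$. Our main result is the following.

**Theorem 1.** *Let $m\ge m_0$. Then $\boldsymbol\theta$ is identifiable in $\mathcal P_\infty$ if and only if $\mathcal M$ has a landmark. If it has none, there are two populations in $\mathcal P_\infty$ with*

$$|\boldsymbol\theta-\boldsymbol\theta'|\ge m^{-2\alpha}/C$$

*whose data have the same law for every $n$ and every $\sigma\ge0$.*

The mechanism is as follows. A curve can carry a small, fast, periodic change of shape that repeats between grid points, so that each component sees one frozen shape. The data then reveal short moves between shapes, but not the circuits into which these moves are joined. Without a landmark, one list of moves can be joined in two ways. In the first, every circuit closes exactly. In the second, every circuit closes only after the same small time shift, which is then confounded with the component shift.

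The next result shows that the size $m^{-2\alpha}$ is sharp and gives the full minimax rate. Let $R_{n,m}=\inf\sup_{\mathcal P_\gamma}E|\tilde{\boldsymbol\theta}-\boldsymbol\theta|$, where the infimum is over all estimators $\tilde{\boldsymbol\theta}$.

**Theorem 2.** *Let $\gamma<\infty$, or let $\gamma=\infty$ and $\sigma=0$. For all $n\ge1$ and $m\ge m_0$ we have $r_{n,m}/C\le R_{n,m}\le Cr_{n,m}$, where*

$$r_{n,m}=\frac{\sigma}{\sqrt{nm}}+\frac{m^{-\alpha}}{\sqrt n}+m^{-\alpha-\gamma}+\begin{cases}0&\text{if }\mathcal M\text{ has a landmark},\\ m^{-2\alpha}&\text{otherwise.}\end{cases}$$

*The upper bound is attained by $\check{\boldsymbol\theta}$ in the first case and by $\hat{\boldsymbol\theta}$ in the second.*

For finite $\gamma$, an error of order $n^{-1/2}$ is therefore attainable exactly when

$$m\gtrsim n^{1/(2\alpha+2\gamma)}\ \text{ with a landmark},\qquad m\gtrsim n^{1/\{2\alpha+2\min(\alpha,\gamma)\}}\ \text{ without one.}$$

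Subject-specific shifts help, because they act as dither. For twice differentiable curves the threshold is $n^{1/4}$ when $\gamma=0$. Without a landmark it falls to $n^{1/8}$ at $\gamma=2$ and stops there. With a landmark its exponent tends to zero as $\gamma$ grows.

Second moments alone cannot take advantage of a landmark.

**Theorem 3.** *Let $m\ge m_0$. Whether or not $\mathcal M$ has a landmark, there are two populations in $\mathcal P_\infty$ with $|\tau_{12}-\tau_{12}'|\ge m^{-2\alpha}/C$ whose data have the same mean and covariance. In particular, the expectation of (2) is the same function of $\tau$ for both. This remains true for any fixed linear smoother and any interval of integration.*

## 6. Concluding Remarks

In model (1), XCR with a fixed amount of smoothing attains the minimax rate of Theorem 2 when there is no landmark or when $\gamma\le\alpha$. No other method can improve the rate in those cases. When a landmark exists and $\gamma>\alpha$, comparing landmarks within subjects goes below the resolution of any second-moment criterion.

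Our results have limitations. They concern periodic curves, equispaced grids, equal noise levels and subject-specific shifts that are independent of the shapes. The lower bounds are worst-case statements, and the examples depend on $m$. The tolerance in (M1) is essential, since curves known to be trigonometric polynomials of low degree are not aliased. For $\gamma=\infty$ and $\sigma>0$ in the landmark case, our upper bound has an extra term $\exp\{-m/(C\sigma^2)\}$ that we have not matched. We leave open the analogue of Theorem 1 for nonperiodic curves seen through a window, and for nonlinear component warps.

## Appendix: Proofs

The value of $C$ may change from line to line, and $m_0$ is enlarged finitely many times.

### A.1 Preliminaries

**Lemma 1.** *There are $K\ge1$, $\kappa>0$ and $0<\rho_0\le1/(4K)$ such that $\sum_{l=1}^K|c_l(w)|^2\ge\kappa$ on $\mathcal M_{\rho_0}$. If $\mathcal M$ has a landmark of order $q$, they can be chosen so that also $\rho_0\le1/(8q)$ and some polynomial $P$ satisfies (3) for all $\rho\le\rho_0$.*

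*Proof.* The open sets $\{f:\sum_{l=1}^K|c_l(f)|^2>0\}$ increase with $K$ and cover $\mathcal M$. By compactness one of them contains $\mathcal M$, and the first claim follows by continuity.

Polynomials in the $c_l$, $l\in\mathbb Z$, separate points and are closed under conjugation. By the Stone–Weierstrass theorem, after enlarging $K$, some polynomial $Q$ satisfies $|Q(\mathbf c(f))-\lambda(f)|\le1/4$ on $\mathcal M$. The polynomial $P(z)=\int_0^1e(-qs)Q(s\cdot z)\,ds$ has the first property in (3), and $|P(\mathbf c(f))-\lambda(f)|\le1/4$ on $\mathcal M$. The second property follows for small $\rho_0$. ∎

For a function $h(v)=\sum_rh_re(rv)$, put $\|h\|_A=\sum_r|h_r|$. This norm is submultiplicative and dominates the supremum norm. By (M2), for every $\theta$,

$$\Big|E\,h\{m(U+\theta)\}-\int_0^1h\Big|\le Dm^{-\gamma}\|h\|_A. \tag{5}$$

**Lemma 2.** *Let $m>2K$ and $u_{ij}=U_i+\theta_j$. Then*

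$$\hat{\mathbf c}_{ij}=u_{ij}\cdot\{\mathbf c(W_i)+\mathbf d(W_i,mu_{ij})+\boldsymbol\xi_{ij}\},$$

*where $\int_0^1d_l(w,v)\,dv=0$ and $\|d_l(w,\cdot)\|_A\le Cm^{-\alpha}$ for $w\in\mathcal M_\rho$. The $\boldsymbol\xi_{ij}$ are i.i.d. centered Gaussian vectors, independent of all $(W_i,U_i)$, with $E|\xi_{ijl}|^2=\sigma^2/m$.*

*Proof.* The $l$th discrete Fourier coefficient of $T_uw$ is $\sum_rc_{l+rm}(w)e\{-(l+rm)u\}$. So we take

$$d_l(w,v)=\sum_{r\ne0}c_{l+rm}(w)e(-rv)$$

and use $|c_{l+rm}(w)|\le C|rm|^{-\alpha}$. The discrete Fourier coefficients of the noise at $l=0,\dots,K$ are independent, and they are circularly symmetric for $l\ge1$. Their joint law is thus unchanged by $z\mapsto(-u_{ij})\cdot z$, whatever the value of $u_{ij}$. ∎

### A.2 Upper bounds

It suffices to treat $\tau_{12}$. Put $s_m=m^{-\alpha}+\sigma m^{-1/2}$.

*Pooled registration.* For $1\le l\le K$, define $\Delta_l$ by

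$$\frac1n\sum_i\hat c_{i1l}\overline{\hat c_{i2l}}=e(-l\tau_{12})(S_l+\Delta_l),\qquad S_l=\frac1n\sum_i|c_l(W_i)|^2.$$

By Lemma 2, $\Delta_l$ is an average of i.i.d. terms with second moment at most $Cs_m^2$. In their mean, all products involving $\xi$ vanish. The products of $c_l$ with $d_l$ contribute at most $Cm^{-\alpha-\gamma}$, by (5) applied conditionally on $W_i$. The product of the two $d_l$ terms is at most $Cm^{-2\alpha}$.

Write $\delta=\tau-\tau_{12}$. Minimizing (2) amounts to maximizing $\sum_{l=1}^K\operatorname{Re}\{e(l\delta)(S_l+\Delta_l)\}$. The maximizer $\hat\delta$ satisfies $K|\hat\delta|\le2K\rho\le1/2$. Comparing it with $\delta=0$ and using $1-\cos2\pi x\ge8x^2$ for $|x|\le1/2$ gives

$$8\kappa\hat\delta^2\le\sum_lS_l(1-\cos2\pi l\hat\delta)\le2\pi K|\hat\delta|\sum_l|\Delta_l|.$$

Hence, for every $\mathcal M$,

$$E|\hat\tau_{12}-\tau_{12}|\le C\big(s_mn^{-1/2}+m^{-\alpha-\gamma}+m^{-2\alpha}\big). \tag{6}$$

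*Landmark registration.* Choose $r_0>0$ such that $|P(\mathbf c(w)+x)/P(\mathbf c(w))-1|\le1/4$ whenever $w\in\mathcal M_\rho$ and $|x|\le r_0$. For such $w$ and $x$, let

$$h(v)=\frac{P(\mathbf c(w)+x+\mathbf d(w,v))}{P(\mathbf c(w)+x)}-1.$$

This is a polynomial in $\mathbf d(w,v)$ with bounded coefficients and no constant term, so $\|h\|_A\le Cm^{-\alpha}\le1/4$. Using the power series of the logarithm, define

$$\psi(w,x,v)=\operatorname{Arg}\frac{P(\mathbf c(w)+x)}{P(\mathbf c(w))}+\operatorname{Im}\log\{1+h(v)\}.$$

Each term is at most $\pi/8$ in absolute value. The first does not depend on $v$ and is at most $C|x|$. The second has $A$-norm at most $Cm^{-\alpha}$.

Let $\Omega_i=\{|\boldsymbol\xi_{i1}|\le r_0,\ |\boldsymbol\xi_{i2}|\le r_0\}$. On this event, (3) and Lemma 2 show that the $i$th summand of (4) equals

$$2\pi q\tau_{12}+\psi(W_i,\boldsymbol\xi_{i1},mu_{i1})-\psi(W_i,\boldsymbol\xi_{i2},mu_{i2}).$$

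No multiple of $2\pi$ is lost, because this expression is at most $3\pi/4$ in absolute value.

Take the expectation over $U_i$ first. By (5), each $\psi$ is replaced by its integral over $v$, with error at most $Cm^{-\alpha-\gamma}$. The two integrals have equal expectations on $\Omega_i$, since $\boldsymbol\xi_{i1}$ and $\boldsymbol\xi_{i2}$ are exchangeable given $W_i$. The summands are bounded, and $\Pr(\Omega_i^c)\le C\exp\{-m/(C\sigma^2)\}$, read as zero when $\sigma=0$. This probability is also at most $C\sigma^2/m$. Therefore

$$|E\check\tau_{12}-\tau_{12}|\le Cm^{-\alpha-\gamma}+C\exp\{-m/(C\sigma^2)\},\qquad\operatorname{Var}\check\tau_{12}\le Cs_m^2/n. \tag{7}$$

### A.3 Curves that carry a loop of shapes

All our examples have $\boldsymbol\theta=\boldsymbol\theta(\tau)=\tau(1-1/p,-1/p,\dots,-1/p)$. Then $\tau_{12}=\tau$, $X_2=\dots=X_p$, and $|\boldsymbol\theta(\tau)-\boldsymbol\theta(\tau')|\ge|\tau-\tau'|/2$.

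Let $\mathcal V$ be the space of real trigonometric polynomials up to some degree $K'$ that does not depend on $m$ or $n$. The map $(s,f)\mapsto T_sf$ is smooth on $\mathbb R\times\mathcal V$.

**Lemma 3.** *There is $\eta_0>0$, depending on $(K',\alpha,\rho)$, with the following property. Let $\nu\in\{m,9m\}$ and $0\le\tau\le\rho$. Let $B$ be drawn at random from finitely many smooth maps $\mathbb T\to\mathcal V$, each satisfying*

$$B(0)\in\mathcal M_{\rho/2},\qquad\sup_v\|B^{(r)}(v)\|\le\eta_0m^{-\alpha}\quad(1\le r\le\alpha). \tag{8}$$

*Let $U^0$ satisfy (M2) and be independent of $B$. Then some population in $\mathcal P_\gamma$ has shifts $\boldsymbol\theta(\tau)$ and satisfies, at all grid points,*

$$X_2=T_\Psi B(V),\qquad X_1=T_{\Psi+\tau}B(V+\nu\tau), \tag{9}$$

*where $V=\nu U^0 \bmod 1$, and $\Psi$ is uniform on $\mathbb T$ and independent of $(B,V)$.*

*Proof.* Let $\Phi$ be uniform and independent of $(B,U^0)$. Put $U=U^0-\theta_2$ and

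$$W(t)=\{B(-\nu t)\}(t-\Phi)=\sum_{|l|\le K'}c_l\{B(-\nu t)\}\,e\{l(t-\Phi)\}.$$

By Leibniz's rule, $\|W-T_\Phi B(0)\|\le C\nu^\alpha\eta_0m^{-\alpha}\le\rho/2$ for small $\eta_0$. This gives (M1), and (M2) is unaffected by translation. Since $\nu k/m$ is an integer,

$$W(k/m-u)=\{B(\nu u)\}(k/m-u-\Phi).$$

Taking $u=U^0$ and $u=U^0+\tau$ gives (9) with $\Psi=U^0+\Phi$. ∎

We will need two different shifts that produce the same lag $\nu\tau$ in (9). For $0<\omega\le1/(9m)$, put

$$a=\frac1{8-9m\omega},\qquad(\nu_0,\tau_0)=\Big(9m,\frac{1+a}{9m}\Big),\qquad(\nu_1,\tau_1)=\Big(m,\frac am\Big). \tag{10}$$

Then $\tau_0,\tau_1\le\rho$ for large $m$, and

$$\tfrac18\le a\le\tfrac17,\qquad\nu_0\tau_0\equiv\nu_1\tau_1\equiv a\pmod1,\qquad\tau_1-\tau_0=\frac{8a-1}{9m}=\omega a. \tag{11}$$

### A.4 What the absence of a landmark provides

For a path $\Gamma$ on $[0,1]$, write $\bar\Gamma(u)=\Gamma(1-u)$ for its reversal. We use three standard facts about an open subset $O$ of a Euclidean space.

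1. Every homomorphism $H_1(O;\mathbb Z)\to\mathbb Z$ is given by the winding numbers of a continuous map from $O$ to the unit circle (Hatcher, 2002, Theorems 3.2 and 4.57).
2. A loop with zero homology class is homotopic to a product of commutators of loops (Hatcher, 2002, Theorem 2A.1).
3. Homotopy classes of loops have smooth representatives, and homotopic smooth loops are smoothly homotopic (Lee, 2013, Chapter 6).

The next lemma adapts the criterion of Schwartzman (1957) to our setting.

**Lemma 4.** *Suppose that $\mathcal M$ has no landmark. Then there are positive integers $K',q,J$, a function $f\in\mathcal V$ and a smooth map $H:\mathbb T\times[0,1]\to\mathcal V\cap\mathcal M_{\rho/2}$ such that*

*(i) $H(x,1)=T_{-qx}f$;*

*(ii) $H(\cdot,0)$ is a concatenation of $4J$ loops of equal duration, $\ell_1,\ell_1',\bar\ell_1,\bar\ell_1',\dots,\ell_J,\ell_J',\bar\ell_J,\bar\ell_J'$.*

*Proof.* The Fejér means are contractions of $C^\alpha$ that commute with shifts and converge to the identity uniformly on compact sets. Choose one, $\Pi$, with $\|\Pi f-f\|\le\rho/4$ on $\mathcal M$, and let $K'$ be its degree. The set $\mathcal N=\Pi\mathcal M\subset\mathcal V$ is compact and shift-invariant.

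Cover $\mathcal N$ by finitely many open balls of $\mathcal V$ with radius $\rho/4$ and centers in $\mathcal N$. Their union $O$ lies in $\mathcal M_{\rho/2}$. As $O$ is a finite union of open convex sets, $H_1(O;\mathbb Z)$ is finitely generated, by induction with the Mayer–Vietoris sequence.

For $f\in\mathcal N$, let $o_f\in H_1(O;\mathbb Z)$ be the class of the loop $s\mapsto T_sf$. Straight-line homotopies show that $o_f$ is locally constant in $f$. Its level sets therefore split $\mathcal N$ into finitely many disjoint compact invariant pieces.

Suppose that every $o_f$ has infinite order, and fix a piece. By finite generation and fact 1, there is a continuous map $\chi$ from $O$ to the unit circle that has winding number $q_0\ge1$ along the orbits in this piece. Then

$$\chi(T_sf)\,e(-q_0s)=e\{g_f(s)\}$$

for a continuous real periodic function $g_f$, unique up to an additive integer. Thus $\lambda(f)=e(\int_0^1g_f)$ is well defined and continuous on the piece. Since we may take $g_{T_uf}(s)=g_f(s+u)+q_0u$, we get $\lambda(T_uf)=e(q_0u)\lambda(f)$. Taking powers gives a common order on all pieces, and composing with $\Pi$ gives a landmark for $\mathcal M$. This is a contradiction.

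Hence $q\,o_f=0$ for some $f\in\mathcal N$ and $q\ge1$. By fact 2, the loop $x\mapsto T_{-qx}f$ is homotopic in $O$ to a product of commutators. By fact 3, we may take the factors smooth and constant near their endpoints, and the homotopy smooth. ∎

### A.5 Proof of Theorem 1

Suppose first that $\mathcal M$ has a landmark. The Gaussian characteristic function has no zeros, so the law of the data determines the law of the noiseless grid values. For those, (7) with $\gamma=\infty$ and $\sigma=0$ gives $E\check\tau_{jj'}=\tau_{jj'}$. Hence $\boldsymbol\theta$ is identifiable.

Now suppose that there is no landmark, and take $H,q,J,f$ from Lemma 4. Let $N$ be the least multiple of $4J$ exceeding $C_1m^\alpha$, where $C_1$ is a large constant chosen below. Put $\omega=q/N^2$. For large $m$ we have $\omega\le1/(9m)$, so (10) and (11) apply.

*Step 1: circuits that close up to the shift $\omega$.* Cut the cylinder $\mathbb T\times[0,1]$ into $N^2$ cells. For $k\in\mathbb Z/N\mathbb Z$ and $u\in[0,1]$, define

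$$\mathsf v_{k,l}(u)=H\Big(\frac kN,\frac{l+u}N\Big)\quad(0\le l<N),\qquad\mathsf h_{k,l}(u)=T_{l\omega u}H\Big(\frac{k+u}N,\frac lN\Big)\quad(0\le l\le N).$$

To the cell $(k,l)$, $0\le l<N$, attach the four paths

$$\Gamma_0=\mathsf v_{k,l},\qquad\Gamma_1=\mathsf h_{k,l+1},\qquad\Gamma_2=T_{(l+1)\omega}\bar{\mathsf v}_{k+1,l},\qquad\Gamma_3=T_\omega\bar{\mathsf h}_{k,l}.$$

Evaluating the endpoints gives

$$\Gamma_r(1)=\Gamma_{r+1}(0)\quad(r=0,1,2),\qquad\Gamma_3(1)=T_\omega\Gamma_0(0). \tag{12}$$

All these paths lie in $\mathcal M_{\rho/2}$. Since $l\omega\le q/N$, their derivatives of orders $1,\dots,\alpha$ have norm at most $C/N$.

*Step 2: reversal symmetry.* Call $\Gamma$ and $T_s\Gamma$ equivalent for every constant $s$. Let $\mu$ be the law of the equivalence class of a path drawn uniformly from the list of all $4N^2$ attached paths. We claim that $\mu$ is invariant under reversal. Up to equivalence, the list consists of the following.

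- Every $\mathsf v_{k,l}$, and every $\mathsf h_{k,l}$ with $0<l<N$, appears once in each direction.
- The paths $\bar{\mathsf h}_{k,0}$ appear once each. They form mutually reversed pairs, by Lemma 4(ii) and because $4J$ divides $N$.
- The paths $\mathsf h_{k,N}$ appear once each. They are constant, since by Lemma 4(i)
$$\mathsf h_{k,N}(u)=T_{qu/N}T_{-q(k+u)/N}f=T_{-qk/N}f.$$

This proves the claim.

*Step 3: two ways to join the paths.* Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/7]$ and $1$ on $[1/4,\infty)$. Any sequence of smooth paths $(\Gamma_r)_{r\in\mathbb Z}$ with $\Gamma_r(1)=\Gamma_{r+1}(0)$ defines a smooth map $A:\mathbb R\to\mathcal V$ by

$$A(r/4+y)=\Gamma_r\{\phi(y)\},\qquad0\le y\le1/4.$$

This formula remains valid for $0\le y\le1/4+1/7$, because $A$ rests at $\Gamma_r(1)$ for a further time $1/7$.

For population 1, draw a cell uniformly and extend its four paths by $\Gamma_{r+4}=T_\omega\Gamma_r$. This is allowed by (12), and gives $A(v+1)=T_\omega A(v)$. Put $\omega_1=\omega$.

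For population 0, draw one path $\Gamma$ uniformly from the list. Let $\Gamma_r=\Gamma$ for even $r$ and $\Gamma_r=\bar\Gamma$ for odd $r$, so that $A(v+1)=A(v)$. Put $\omega_0=0$.

In population $b\in\{0,1\}$, the map $B(v)=T_{-\omega_bv}A(v)$ is smooth and has period one. Its derivatives of orders $1,\dots,\alpha$ are at most $C/N$, with $C$ independent of $C_1\ge1$. So (8) holds when $C_1$ is large. Apply Lemma 3 with uniform $U^0$ and with $(\nu_b,\tau_b)$ from (10).

*Step 4: the data have the same law.* In both populations $V$ is uniform on $[0,1)$. Write $V=r/4+y$, where $r$ is uniform on $\{0,1,2,3\}$ and $y$ is independent and uniform on $[0,1/4)$. The variable $\Psi'=\Psi-\omega_bV$ is uniform on $\mathbb T$ and independent of $V$ and of the paths drawn.

By (11), the lag is $a\le1/7$ and $\tau_b-\omega_ba=\tau_0$ for both values of $b$. Hence in both populations (9) reads

$$X_2=T_{\Psi'}\Gamma_r\{\phi(y)\},\qquad X_1=T_{\Psi'+\tau_0}\Gamma_r\{\phi(y+a)\}$$

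on the grid, with $\Psi'$, $\Gamma_r$ and $y$ independent. Since $\Psi'$ is uniform, the law of this pair depends only on the law of the equivalence class of $\Gamma_r$. That law is $\mu$ in population 1 by definition. It is $\mu$ in population 0 by Step 2.

So the grid values have the same law, and adding independent noise preserves this. The shifts differ by $\omega a\ge q/(8N^2)\ge m^{-2\alpha}/C$. ∎

### A.6 Proof of Theorem 2

The upper bounds follow from (6) and (7), because $\exp\{-m/(C\bar\sigma^2)\}\le Cm^{-\alpha-\gamma}$ for finite $\gamma$.

For the lower bound we treat each term of $r_{n,m}$ separately by Le Cam's two-point method (Tsybakov, 2009, Chapter 2). If the laws of the full sample under two populations have Kullback–Leibler divergence at most one, then $R_{n,m}\ge|\boldsymbol\theta-\boldsymbol\theta'|/C$. Since $\mathcal P_\infty\subset\mathcal P_\gamma$, Theorem 1 gives the term $m^{-2\alpha}$ when there is no landmark. For the other terms, fix a nonzero trigonometric polynomial $f\in\mathcal M_{\rho/4}$ and let $K'$ be its degree.

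*The term $\sigma(nm)^{-1/2}$.* Let $\sigma>0$. Use Lemma 3 with $B\equiv f$, uniform $U^0$, and shifts $0$ and $\tau$. Even if every $\Psi_i$ is revealed, the divergence is at most $nm\|f\|^2\tau^2/(2\sigma^2)$. Take $\tau=\sigma/(C\sqrt{nm})$.

*A pair of populations for the remaining terms.* Let $\eta=m^{-\alpha}/C_2$ and $0<\delta\le1/4$. In this subsection only, put

$$\tau_0=\frac1{8m},\quad g_0(v)=\cos2\pi v,\qquad\tau_1=\tau_0+\frac{\eta\delta}2,\quad g_1(v)=\cos2\pi v-\frac\delta2\cos4\pi v.$$

For large $m$ we have $m\tau_b\in[1/8,1/4]$, so $|e(km\tau_b)-1|$ is bounded away from zero for $|k|=1,2$. The equation

$$\zeta_b(v+m\tau_b)-\zeta_b(v)=\eta g_b(v)$$

therefore has a real trigonometric solution of degree at most two with coefficients at most $C\eta$. The loop $B(v)=T_{\zeta_b(v)}f$ satisfies (8) when $C_2$ is large. With $\nu=m$, (9) becomes $X_2=T_{\Psi'}f$ and $X_1=T_{\Psi'+\Theta_b}f$, where $\Psi'=\Psi+\zeta_b(V)$ is uniform and independent of $V$, and

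$$\Theta_0=\tau_0+\eta\cos2\pi V,\qquad\Theta_1=\tau_0+\eta F(\cos2\pi V),\qquad F(x)=x+\delta(1-x^2).$$

The map $F$ is an increasing diffeomorphism of $[-1,1]$, and

$$1-F(x)^2=(1-x^2)(1-\delta-\delta x)(1+\delta-\delta x).$$

For uniform $V$, the variable $\cos2\pi V$ has the arcsine law. Relative to that law, $F(\cos2\pi V)$ thus has density

$$G_\delta(y)=\frac{\sqrt{(1-\delta-\delta x)(1+\delta-\delta x)}}{1-2\delta x},\qquad x=F^{-1}(y).$$

This function is smooth in $(\delta,y)\in[0,1/4]\times[-1,1]$ and equals one at $\delta=0$. Hence $G_\delta-1$ and its derivatives in $y$, up to any fixed order, are bounded by $C\delta$.

*The term $m^{-\alpha}n^{-1/2}$.* Take $U^0$ uniform in both populations. The divergence per subject is at most the $\chi^2$ divergence between $\Theta_1$ and $\Theta_0$, which is at most $C\delta^2$. Choosing $\delta=1/(C\sqrt n)$ gives $\tau_1-\tau_0\ge m^{-\alpha}n^{-1/2}/C$.

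*The term $m^{-\alpha-\gamma}$, for finite $\gamma$.* Keep $U^0$ uniform in population 1. In population 0, give it the density $u\mapsto G_\delta(\cos2\pi mu)$. Then $\Theta_0$ and $\Theta_1$ have the same law, and so do the data. The Fourier coefficients of this density vanish off the multiples of $m$. At $km\ne0$ they are at most $C\delta|k|^{-\gamma}$, by integration by parts. So (M2) holds for $\delta=m^{-\gamma}/C$, and $\tau_1-\tau_0\ge m^{-\alpha-\gamma}/C$. ∎

### A.7 Proof of Theorem 3

Take $f$ and $K'$ as in A.6. Put $\eta=m^{-\alpha}/C_3$ and $\omega=\eta^2/C_4$, and use (10). Given probability vectors $(\pi_{l,0},\pi_{l,+},\pi_{l,-})$ for $1\le l\le K'$, define

$$\beta_l(v)=\sqrt{\pi_{l,0}}+\sqrt{\pi_{l,+}}\,e(v)+\sqrt{\pi_{l,-}}\,e(-v),\qquad\beta_{-l}=\overline{\beta_l},\qquad\beta_0=1.$$

Let $B(v)$ have Fourier coefficients $c_l(f)\beta_l(v)$. If all $\pi_{l,\pm}\le2\eta^2$ and $C_3$ is large, then (8) holds.

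Apply Lemma 3 with uniform $U^0$ and $(\nu_b,\tau_b)$. All grid values have mean $c_0(f)$. At grid points $s$ and $t$,

$$EX_j(s)X_j(t)=\sum_l|c_l(f)|^2e\{l(s-t)\},\qquad EX_1(s)X_2(t)=\sum_l|c_l(f)|^2e\{l(s-t-\tau_b)\}\,z_l,$$

where $z_0=1$, $z_{-l}=\bar z_l$, and $z_l=\pi_{l,0}+\pi_{l,+}e(a)+\pi_{l,-}e(-a)$ for $l\ge1$.

In population 0, take $\pi_{l,\pm}=\eta^2$ and call the resulting values $z_l^{(0)}$. By (11), population 1 has the same first and second moments if its values are $z_l=e(l\omega a)z_l^{(0)}$. These points lie within $2\pi K'\omega$ of $z_l^{(0)}$.

The triangle with vertices $1,e(a),e(-a)$ is nondegenerate, uniformly for $a\in[1/8,1/7]$. So for large $C_4$ the barycentric coordinates of the two points differ by at most $\eta^2$. The required $\pi_{l,\pm}$ therefore lie in $[0,2\eta^2]$, and population 1 exists. The shifts differ by $\omega a\ge m^{-2\alpha}/C$.

Finally, for a fixed linear smoother the criterion at each $\tau$ is a quadratic form in the data. Its expectation is thus the same in both populations. ∎
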